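# Higher-order co-jumps from pairwise co-jump networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The co-jump network of Ding, Li, Liu and Zheng (2024) counts jumps of single stocks and of pairs, and their model leaves higher-order dependence unrestricted. We study how well such networks estimate the average rate at which $r\ge3$ stocks of one community jump together. There are $N$ stocks, a horizon $T$, intensities bounded above and below, and a fixed number of known, balanced communities. Given networks for a fixed number, at least $\lceil r/2\rceil+1$, of subperiods, the minimax error is of order $\min\{1,T^{-1/2}(1+T/N)^{(\lceil r/2\rceil-1)/2}\}$. A longer sample can therefore be less informative. Under a nondegeneracy condition, a single network attains this rate for all $T$ if and only if $r\le6$. Under the same condition, a single network consistently estimates the whole size distribution of jump events when $T\to\infty$ and $T=o(N)$, and cannot do so when $T\ge N^{1+\epsilon}$.

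*JEL classification:* C13, C14, C58

*Keywords:* Co-jumps, Network, Minimax lower bound, Higher-order dependence, Temporal aggregation

## 1. Introduction

### 1.1. Co-jumps beyond pairs

The risk that jumps pose to a diversified portfolio depends on how many stocks jump at once. Pairwise co-jump intensities do not determine this. Two markets can agree on every pair and differ greatly in how often all their stocks jump together.

Ding et al. (2024) summarize the jumps of $N$ stocks over $[0,T]$ by a matrix $\mathbf A$ of individual and pairwise jump frequencies. Their Degree-Corrected Block Model with Dependent Multivariate Poisson edges (DCBM-DMP) restricts only the intensities of orders one and two. When $\log N=o(T)$, they recover the communities and estimate these intensities at rate $\sqrt{\log N/T}$ (their Theorem 2.2 and Proposition 2.1). Higher orders already matter in their work, since the covariance in their central limit theorem (Proposition 2.2) involves co-jumps of four stocks.

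We ask how far beyond order two their estimation results can be extended using the network alone. The mean of $\mathbf A$ is fixed by the pairwise intensities, so any further information must come from its sampling noise.

### 1.2. Information in aggregated data

Several literatures study what survives aggregation. When dimension and sample size are comparable, the spectrum of a sample covariance matrix reflects the distribution of the lengths of the observations (El Karoui, 2009; Zheng and Li, 2011). A Wishart matrix becomes indistinguishable from a Gaussian one when the sample size greatly exceeds the cube of the dimension (Bubeck et al., 2016), and Chételat and Wells (2019) find infinitely many earlier transitions. Brennan et al. (2020) obtain a cubic threshold for random intersection graphs. These works assume independent coordinates or strong concentration, which DCBM-DMP does not provide. Bresler et al. (2024) and Morgan and Guo (2026) reconstruct random hypergraphs with small hyperedges from their graph projections. In DCBM-DMP, one event can involve a positive fraction of all stocks.

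Closest to our lower bounds are Duval and Hoffmann (2011) and Duval (2014), who observe a scalar compound Poisson process at widely spaced times. Duval shows that consistent estimation fails once the spacing grows faster than $\sqrt T$. Our least favorable networks behave like such a sample with spacing $T/N$, and our threshold $T\asymp N^2$ corresponds to hers.

Our estimators use path and cycle statistics, as do Bubeck et al. (2016), Kong and Valiant (2017) and Jin et al. (2021). They also use the roots-of-unity formula for cumulants of Good (1975). We know of no earlier minimax rates for higher-order intensities based on co-jump networks.

### 1.3. Our contributions

First, we find the minimax rate for the average $r$-fold co-jump intensity of a community, for every $r\ge3$, when networks are available for $\lceil r/2\rceil+1$ subperiods. The upper bound allows unknown degree heterogeneity and arbitrary higher-order dependence. The lower bound holds even if all individual and pairwise intensities are known.

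Second, we consider the single network of Ding et al. (2024). Under a nondegeneracy condition (Assumption 2), it attains the same rate up to order six. It does not do so at any higher order.

Table 1 lists the resulting conditions for consistency.

**Table 1.** Uniformly consistent estimation as $N,T\to\infty$.

| Order $r$ | One network (Assumptions 1–2) | $\lceil r/2\rceil+1$ networks (Assumption 1) |
|---|---|---|
| 3, 4 | always | always |
| 5, 6 | iff $T=o(N^2)$ | iff $T=o(N^2)$ |
| $2k-1,\,2k$ with $k\ge4$ | if $T=o(N)$; only if $T=o(N^{k/(k-1)})$ | iff $T=o(N^{(k-1)/(k-2)})$ |

Third, we construct markets with identical pairwise intensities whose rates of market-wide jumps differ by any prescribed factor. Their networks are distinguishable when $1\ll T\ll N$ and indistinguishable when $T\ge N^{1+\epsilon}$.

Section 2 states the results, Section 3 gives the construction, and Section 4 concludes. All proofs are in Appendix A.

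We write $\nu(f)=\int f\,d\nu$, $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and on the constants $K,c_0$ below.

## 2. Setting and main results

### 2.1. Model and higher-order intensities

Jump events form a Poisson process on $[0,T]\times\{0,1\}^N$ with intensity $dt\,\nu(dx)$. The mark $x$ indicates which stocks jump, and $\theta_{latent}$ is the total mass of $\nu$. The stocks are divided into communities $V^{(1)},\dots,V^{(K)}$. DCBM-DMP requires
$$\nu(x_i)=\theta_i,\qquad \nu(x_ix_j)=\theta_i\theta_jP_{ab}\quad(i\ne j,\ i\in V^{(a)},\ j\in V^{(b)}).$$
As in the theory of Ding et al. (2024), jumps are detected without error. The network is $\mathbf A=T^{-1}\sum_hx_hx_h^\top$, where the sum runs over events. More generally, we split $[0,T]$ into $B$ equal periods and observe only their networks $\mathbf A^{(1)},\dots,\mathbf A^{(B)}$.

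Fix $K$ and a constant $0<c_0\le1/(16K)$.

**Assumption 1.** For all $i$, $c_0\le\theta_i\le\theta_{latent}\le1/c_0$. The matrix $\mathbf P$ has positive entries, and its eigenvalues are at least $c_0$ in absolute value. The communities are known, and each has at least $c_0N$ stocks.

Let $V=V^{(1)}$, $n=|V|\asymp N$ and $p=P_{11}$. Define the *breadth* of an event and its moments by
$$F(x)=\frac1n\sum_{i\in V}x_i,\qquad \mu_r=\nu(F^r).$$
Up to $O(1/n)$, $\mu_r$ is the rate at which $r$ distinct stocks of $V$ jump together, averaged over all choices of these stocks. With the full list of events, every $\mu_r$ can be estimated at rate $T^{-1/2}$.

Our estimators use only the block indexed by $V$, and we restrict $x$, $\boldsymbol\theta$ and the networks to $V$ when discussing them. Then
$$\nu(xx^\top)=p\,\boldsymbol\theta\boldsymbol\theta^\top+\mathbf D,\qquad \mathbf D=\operatorname{diag}(\theta_i-p\theta_i^2).\tag{2.1}$$

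### 2.2. Information in the sampling noise

For $\mathbf t\in\mathbb R^n$, put
$$\mathbf H=\mathbf I-\mathbf t\mathbf 1^\top/n,\quad \varepsilon=\mathbf Hx=x-F\mathbf t,\quad \kappa=\|\mathbf t\|^2/n,\quad q(F)=F-\kappa F^2.\tag{2.2}$$
Because $x$ is binary, $\|x\|^2=nF$. Therefore
$$u:=\|\varepsilon\|^2/n=q(F)-2F\langle\varepsilon,\mathbf t\rangle/n.\tag{2.3}$$

Take $\mathbf t=\mathbf t^\circ:=\boldsymbol\theta/\mu_1$. By (2.1), $\nu(\varepsilon\varepsilon^\top)$ then has bounded norm. The last term of (2.3) is thus small, and the residuals $\varepsilon$ of different events are nearly orthogonal. So the noise in the network consists of nearly orthogonal pieces, and the size of each piece is a quadratic function of the breadth of its event. A product of $k$ noise terms carries information on the moments of $F$ up to order $2k$.

### 2.3. Algorithms

Let $k=\lceil r/2\rceil$, $\hat\mu_1=\operatorname{tr}\mathbf A/n$ and $\hat\mu_2=\mathbf 1^\top\mathbf A\mathbf 1/n^2$. For a polynomial $f(F)$ without constant term, let $[f]$ be the number obtained by replacing each $F^j$ by $\hat\mu_j$. Given an estimate $\hat{\mathbf t}$, define $\hat{\mathbf H},\hat\kappa,\hat q$ by (2.2). Ratios with zero denominator are set to one. Each $\hat\mu_j$ with $j\ge3$ is clipped to $[0,1/c_0]$ once it is computed.

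**Algorithm 1** ($k+1$ networks, each covering a period of length $T_0$).

- *Step I.* Set $\hat t_i=nA^{(k+1)}_{ii}/\operatorname{tr}\mathbf A^{(k+1)}$, clipped to $[c_0^2,c_0^{-2}]$. Run Steps II and III for $j=2,\dots,k$.
- *Step II.* With $\omega=e^{2\pi\mathrm i/j}$, form $\mathbf Z=T_0\sum_{b=1}^j\omega^b\mathbf A^{(b)}$. Put $\mathbf v_1=\hat{\mathbf H}(Z_{ii})_{i\in V}$ and $\mathbf v_2=\hat{\mathbf H}\mathbf Z\mathbf 1/n$.
- *Step III.* For $e=1,2$, obtain $\hat\mu_{2j-2+e}$ from
$$[F^e\hat q^{\,j-1}]=\frac{\operatorname{Re}\,\mathbf v_e^\top(\hat{\mathbf H}\mathbf Z\hat{\mathbf H}^\top)^{j-2}\mathbf v_2}{jT_0\,n^{j-1}}.\tag{2.4}$$

**Algorithm 2** (one network, $r\le6$).

- *Step I.* Fit the model as in Ding et al. (2024), by $\hat\theta_i=A_{ii}$ and $\hat p=\sum_{i\ne j}A_{ij}/\sum_{i\ne j}\hat\theta_i\hat\theta_j$. Let $\mathbf R$ have zero diagonal and off-diagonal entries $A_{ij}-\hat p\hat\theta_i\hat\theta_j$.
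- *Step II.* Put $\hat{\mathbf t}=\hat{\boldsymbol\theta}/\hat\mu_1$, $\hat\gamma=\hat\mu_2/\hat\mu_1$, $\hat{\mathbf W}=\hat{\mathbf H}\mathbf R\hat{\mathbf H}^\top$ and $\hat{\mathbf b}=\hat{\mathbf H}\mathbf R\mathbf 1/n$.
- *Step III.* Obtain $\hat\mu_3,\hat\mu_4$ from
$$[\hat q^2]=\frac{T}{n^2}\operatorname{tr}\hat{\mathbf W}^2,\qquad[\hat q\,(F-\hat\gamma)^2]=\frac Tn\|\hat{\mathbf b}\|^2.$$
- *Step IV.* With $\hat\alpha=[\hat q\,(F-\hat\gamma)]$ and $\hat\beta=[\hat q\,(F-\hat\gamma)^2]$, obtain $\hat\mu_5,\hat\mu_6$ from
$$[\hat q^3]=\frac{T^2}{n^3}\operatorname{tr}\hat{\mathbf W}^3,\qquad[\hat q^2(F-\hat\gamma)^2]=\frac{T^2}{n^2}\hat{\mathbf b}^\top\hat{\mathbf W}\hat{\mathbf b}+\frac{2\hat\alpha\hat\beta+\hat\gamma\hat\alpha^2}{\hat\mu_1}.$$

Here and below, $q\,(F-\gamma)$ means the product of $q(F)$ and $F-\gamma$. The last term in Step IV removes a bias caused by estimating $\boldsymbol\theta$ from the same network.

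### 2.4. Theoretical properties

The upper bounds for a single network use one more condition.

**Assumption 2.** $\big|1-2p\sum_{i\in V}\theta_i^2\big/\sum_{i\in V}\theta_i\big|\ge c_0$.

**Remark 2.1.** The quantity $p\theta_i$ is the probability that stock $i$ joins a jump of another given stock of $V$. Assumption 2 keeps a weighted average of these probabilities away from $1/2$, where the two equations of Step III of Algorithm 2 become dependent.

Let $\mathcal R_r(B)=\inf_{\hat\mu}\sup_\nu\mathbb E|\hat\mu-\mu_r|$. The infimum is over all estimators based on the $B$ full $N\times N$ networks, and the supremum is over models satisfying Assumption 1. Define $\mathcal R_r^*(B)\le\mathcal R_r(B)$ in the same way under Assumptions 1 and 2. Write
$$\rho_k=T^{-1/2}(1+T/n)^{(k-1)/2}.$$
In both theorems, $r\ge3$ is fixed, $k=\lceil r/2\rceil$, $T\ge1$, and $N$ exceeds a constant.

**Theorem 2.1.**

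*(a) For every $B\ge1$,*
$$\mathcal R_r^*(B)\ge c\min\Big\{1,\ T^{-1/2}\Big(1+\frac T{Bn}\Big)^{(k-1)/2}\Big\}.$$

*(b) For every $B\ge k+1$, $\mathcal R_r(B)\le C\min\{1,\rho_k\}$.*

*In particular, $\mathcal R_r(B)\asymp\min\{1,\rho_k\}$ for each fixed $B\ge k+1$, with constants that may depend on $B$. Algorithm 1 attains this rate.*

**Theorem 2.2.** *Suppose that one network is observed.*

*(a) If $r\le6$, then $\mathcal R_r^*(1)\asymp\min\{1,\rho_k\}$, and Algorithm 2 attains this rate.*

*(b) If $r\ge7$, then $\mathcal R^*_r(1)\ge c\min\{1,\rho_{k+1}\}$.*

*(c) If $T\to\infty$ and $T=o(N)$, then $\mathcal R_r^*(1)\to0$ for every $r$.*

**Remark 2.2.** For $r=5,6$ the rate is $\min\{1,T^{-1/2}+\sqrt T/N\}$. It is best at $T\asymp N$ and worsens afterwards. This is possible because the network over a long period does not determine the network over a shorter one.

**Remark 2.3.** The lower bounds hold even if $\boldsymbol\theta$, $\mathbf P$ and $\theta_{latent}$ are known. If $\log N=o(T)$, the upper bounds also hold with unknown communities, taking $V$ to be the community of stock 1. Indeed, distinct rows of $\mathbf P$ differ by at least $c_0/\sqrt K$ in some coordinate. Put $\hat P_{il}=A_{il}/(A_{ii}A_{ll})$ and threshold $\max_{l\ne i,j}|\hat P_{il}-\hat P_{jl}|$ at half this value, in the manner of Bunea et al. (2020). By Bernstein's inequality, this recovers the partition with probability at least $1-CN^2e^{-cT}$.

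Define the *breadth distribution* as the measure $\pi$ on $[0,1]$ given by $\pi(g)=\nu(Fg(F))$. The weight $F$ discards events in which no stock of $V$ jumps. Call $\pi$ *estimable* if some estimator converges to it in bounded-Lipschitz distance, in probability and uniformly over the model class.

**Corollary 2.1.** *Let $N,T\to\infty$.*

*(a) Under Assumptions 1 and 2, $\pi$ is estimable from one network if $T=o(N)$. It is not estimable if $T\ge N^{1+\epsilon}$ for a fixed $\epsilon>0$.*

*(b) Under Assumption 1, suppose that $B\to\infty$ and $B=N^{o(1)}$. Then $\pi$ is estimable from $B$ networks if and only if $T\le N^{1+o(1)}$.*

The result for order four gives standard errors for within-community intensities from the network alone.

**Corollary 2.2.** *Put $\hat\sigma^2=(\hat\mu_4-4\hat\gamma\hat\mu_3+4\hat\gamma^2\hat\mu_2)/\hat\mu_1^4$, using Algorithm 2. Under Assumptions 1 and 2, $\sqrt T(\hat p-p)/\hat\sigma\xrightarrow{d}N(0,1)$ as $N,T\to\infty$ at any relative speed.*

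## 3. Least favorable markets

The construction splits the events into about $n$ types. Within each type, the community behaves like $r$ stocks. We assign stocks to these $r$ roles by pairwise independent hashing (Carter and Wegman, 1979).

Fix a prime $m\ge2r$. Choose $d$ with $m^{d-1}<n\le m^d$, and identify $V$ with a subset of $\mathbb F_m^d$. A *type* is an affine map $g:\mathbb F_m^d\to\mathbb F_m=\{0,\dots,m-1\}$. There are $G=m^{d+1}\asymp n$ types. Type $g$ gives stock $i$ the label $h_g(i)=\min\{g(i)+1,r\}$, computed in the integers.

For a uniformly random type, the labels of two distinct stocks are independent. Each label has probability at least $1/m$. Two labels coincide with a probability $s\ge1/4$ that depends only on $r$ and $m$.

For $S\subseteq[r]=\{1,\dots,r\}$ and $y\in\{0,1\}^r$, let $\chi_S(y)=\prod_{a\in S}(2y_a-1)$. Give each type a nonnegative function
$$f_g=1+\sum_{|S|\ge3}c_{g,S}\chi_S.\tag{3.1}$$
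Events of kind $(g,y)$ arrive at rate $2^{-r}f_g(y)/G$. In such an event, stock $i\in V$ jumps if and only if $y_{h_g(i)}=1$.

Characters with $|S|\ge3$ are orthogonal to quadratic polynomials in $y$. Hence every stock of $V$ jumps at rate $1/2$ and every pair at rate $(1+s)/4$, whatever the coefficients in (3.1). For $K=1$ this is a DCBM-DMP with $p=1+s$, and it satisfies both assumptions.

For $K>1$, add independent streams of rate one: one in which all $N$ stocks jump, and one for each other community in which exactly that community jumps. Then $\theta_{latent}=K+1$ and
$$\mathbf P=\boldsymbol\Theta^{-1}\Big\{\mathbf 1\mathbf 1^\top+\operatorname{diag}\big(\tfrac{1+s}4,1,\dots,1\big)\Big\}\boldsymbol\Theta^{-1},\qquad\boldsymbol\Theta=\operatorname{diag}(\tfrac32,2,\dots,2).$$
The eigenvalues of $\mathbf P$ are at least $1/16$, and $p\theta_i\ge5/6$ on $V$. Both assumptions hold again.

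Let $\nu_\delta$ be the market with $f_g=1+\delta\chi_{[r]}$ for all $g$. Let $w_{g,a}$ be the fraction of $V$ with label $a$ under type $g$. By Chebyshev's inequality, $\min_aw_{g,a}\ge1/(2m)$ for all but a fraction $rm^2/n$ of the types. Since $F=\sum_aw_{g,a}y_a$,
$$\mu_r(\nu_\delta)=\mu_r(\nu_0)+\delta\Delta,\qquad\Delta=\frac{r!}{2^rG}\sum_g\prod_{a=1}^rw_{g,a}\ge c.\tag{3.2}$$

**Example 3.1.** Let $K=1$, $\epsilon>0$ and $0<\delta<1$, and choose $r$ with $k>2+1/\epsilon$. Under $\nu_{\pm\delta}$, all $N$ stocks jump together at rate $2^{-r}(1\pm\delta)+O(1/N)$. The limiting ratio of these rates is arbitrarily large for $\delta$ near one.

If $T\to\infty$ and $T=o(N)$, one network distinguishes the two markets, by (3.2) and Theorem 2.2(c). If $T\ge N^{1+\epsilon}$, the total variation distance between the laws of the two networks is $O(N^{(1-\epsilon(k-2))/2})\to0$, by (A.8) below.

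## 4. Conclusion

Under Assumptions 1 and 2, one co-jump network estimates the average intensities of a community up to order four whenever $N,T\to\infty$. It reaches order six exactly when, in addition, $T=o(N^2)$. With a few subperiod networks, we have the minimax rate at every order. For each $r\ge7$, there are horizons at which keeping these networks separate allows consistent estimation while pooling them does not.

We have not determined the single-network rate for $r\ge7$, or whether Assumption 2 can be removed.

## Appendix A. Proofs

### A.1. A variance bound

Let $\mathbf t$ be deterministic with bounded entries, and use the notation (2.2). We have $\mathbf H\boldsymbol\theta=\mu_1(\mathbf t^\circ-\mathbf t)$, and $p$, $\|\mathbf H\|$ and $\|\mathbf D\|$ are bounded. So (2.1) gives
$$\nu(\varepsilon\varepsilon^\top)\preceq n\tau\mathbf I,\qquad\tau=C(1+\|\mathbf t-\mathbf t^\circ\|^2)/n.\tag{A.1}$$
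Put $\Gamma(x,y)=\langle\varepsilon(x),\varepsilon(y)\rangle/n$. As an operator on $L^2(\nu)$, $\Gamma$ has the same nonzero eigenvalues as $\nu(\varepsilon\varepsilon^\top)/n$. Hence
$$|\Gamma|\le C,\qquad\sup_x\int\Gamma(x,y)^2\nu(dy)\le C\tau,\qquad\|\Gamma g\|_{L^2(\nu)}\le\tau\|g\|_{L^2(\nu)}.\tag{A.2}$$
By (2.3) and (A.1),
$$\nu(|u-q(F)|)\le C\sqrt\tau.\tag{A.3}$$

A *path kernel* is $\Psi=f(x_1)\Gamma(x_1,x_2)\cdots\Gamma(x_{k-1},x_k)g(x_k)$, with $f,g$ real and bounded. The *cycle kernel* is $\Psi=\Gamma(x_1,x_2)\cdots\Gamma(x_k,x_1)$.

**Lemma A.1.** *Let $k\ge2$, let $\Psi$ be a path or cycle kernel, and let*
$$\Phi=T^{-1}\sum_{x_1,\dots,x_k}\Psi(x_1,\dots,x_k)Z(x_1)\cdots Z(x_k).$$
*Suppose that one of the following holds, with all Poisson variables independent.*

*(i) $Z=\sum_{b=1}^k\omega^bY_b$, where $\omega=e^{2\pi\mathrm i/k}$ and $Y_b(x)\sim\mathrm{Poisson}(T\nu\{x\}/k)$.*

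*(ii) $k\le3$ and $Z(x)=Y(x)-T\nu\{x\}$, where $Y(x)\sim\mathrm{Poisson}(T\nu\{x\})$.*

*Then $\mathbb E\Phi=\int\Psi(x,\dots,x)\nu(dx)$ and $\mathbb E|\Phi-\mathbb E\Phi|^2\le CT^{-1}(1+T\tau)^{k-1}$.*

*Proof.* Joint cumulants involving different points $x$ vanish. In case (i), the cumulant of $a$ copies of $Z(x)$ and $a'$ copies of $\overline{Z(x)}$ is $T\nu\{x\}$ if $k$ divides $a-a'$, and is zero otherwise. In case (ii), the first cumulant is zero and all others equal $T\nu\{x\}$. In both cases only the one-block partition contributes to the moment–cumulant expansion of $\mathbb E\Phi$. This gives the mean.

Similarly, $\mathbb E|\Phi|^2$ is a sum over those partitions of the $2k$ arguments of two copies of $\Psi$ whose blocks have nonzero cumulants. A partition with $j$ blocks contributes $T^{j-2}\int\Psi_1\Psi_2\,d\nu^{\otimes j}$. Here $\Psi_1,\Psi_2$ are the two copies, with the arguments in each block identified. The partition into the two copies gives $|\mathbb E\Phi|^2$.

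Suppose that every block meets both copies. The factors $\Gamma$ of $\Psi_1$ then form a connected graph on the $j$ blocks. Keep a spanning tree and bound all other factors by constants. Integrating out the leaves one at a time with (A.2) gives $\int\Psi_1^2\le C\tau^{j-1}$. The same holds for $\Psi_2$. By Cauchy–Schwarz, the contribution is at most $CT^{-1}(T\tau)^{j-1}$ in absolute value, and $j\le k$.

In case (i), a block contained in one copy must be that whole copy, so no other partitions occur. The same is true in case (ii) with $k=2$.

In case (ii) with $k=3$, a block can also be a pair inside one copy. Integrating out its variable leaves a function $\Psi'$ of the third argument. Either the integrand contains $\Gamma(x,y)^2$, or $\Psi'$ is a bounded function times $\Gamma g'$ with $g'$ bounded. In both cases $\|\Psi'\|_{L^2(\nu)}\le C\tau$, by (A.2). The remaining four arguments form either one block, or two pairs of which one lies inside the other copy. The contributions are at most $C\tau$ and $CT\tau^2$, respectively. ∎

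### A.2. Proof of Theorem 2.1(b)

If $B>k+1$, merge the periods into $k+1$ groups of $\lfloor B/(k+1)\rfloor$ periods each. This keeps at least half of the sample, so $T_0\asymp T$. Poisson moment bounds and clipping give $\mathbb E|\hat t_i-t_i^\circ|^a\le C_aT^{-a/2}$ for every $a\ge1$. The value of $\tau$ in (A.1) for $\mathbf t=\hat{\mathbf t}$ therefore satisfies $\mathbb E\tau^a\le C_a(1/n+1/T)^a$.

Condition on period $k+1$. The right side of (2.4) is the real part of $\Phi$ in Lemma A.1(i), with order $j$, horizon $jT_0$, $f=F^{e-1}$ and $g=F$. By the lemma and (A.3), it estimates $\nu(F^e\hat q^{\,j-1})$ with conditional mean absolute error at most $CT^{-1/2}(1+T\tau)^{(j-1)/2}$. The expectation of this bound is at most $C\rho_j$.

The polynomial $F^e\hat q^{\,j-1}$ has bounded coefficients, and its leading coefficient $(-\hat\kappa)^{j-1}$ is bounded away from zero. The errors of $\hat\mu_1$ and $\hat\mu_2$ are $O(T^{-1/2})$. Induction on the order gives $\mathbb E|\hat\mu_r-\mu_r|\le C\rho_k$. Clipping bounds the error by $1/c_0$. ∎

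### A.3. Proof of Theorem 2.2(a)

The lower bound is Theorem 2.1(a), proved in A.5. For the upper bound, take $\mathbf t=\mathbf t^\circ$, so that $\tau=C/n$. Let $\gamma=\mu_2/\mu_1$. Then $\kappa\gamma=p\sum\theta_i^2/\sum\theta_i+O(1/n)$, so $|1-2\kappa\gamma|\ge c_0/2$.

Let $\mathcal G$ be the event that there are at most $2T/c_0$ jump events and that
$$\hat\mu_1\ge c_0/2,\qquad n^{-2}\sum_{i\ne j}\hat\theta_i\hat\theta_j\ge c_0^2/4,\qquad|1-2\hat\kappa\hat\gamma|\ge c_0/4.$$
Write $X=O_L(v)$ if $X1_{\mathcal G}$ has $L^a$ norm at most $C_av$ for every $a\ge1$. Let $\nu_T(f)=T^{-1}\sum_hf(x_h)$. For bounded $f$, all moments of $\sqrt T(\nu_T-\nu)(f)$ are bounded.

Put $\hat{\mathbf D}=\operatorname{diag}(\hat\theta_i-\hat p\hat\theta_i^2)$. Under the first three conditions defining $\mathcal G$, the quantities $\hat p,\hat t_i,\hat D_{ii},\hat\kappa,\hat\gamma$ are bounded and have errors of order $T^{-1/2}$ in every $L^a$. Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le C/T$. By clipping, it suffices to work on $\mathcal G$.

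*Expansion.* Define
$$\mathbf a=(\nu_T-\nu)(\varepsilon),\qquad\mathbf b=(\nu_T-\nu)((F-\gamma)\varepsilon),\qquad\mathbf W=(\nu_T-\nu)(\varepsilon\varepsilon^\top).$$
Their entries are $O_L(T^{-1/2})$. We have $\nu(\varepsilon)=0$, $\nu(F\varepsilon)=\mathbf{HD1}/n$ and $\nu(\varepsilon\varepsilon^\top)=\mathbf{HDH}^\top$. Also $\hat{\mathbf H}x=\varepsilon-F\mathbf a/\hat\mu_1$ and $\hat{\mathbf H}\mathbf R=\hat{\mathbf H}(\mathbf A-\hat{\mathbf D})$. Substitution gives the exact identities
$$\hat{\mathbf b}=\mathbf b'+\mathbf e,\qquad\hat{\mathbf W}=\mathbf W+\mathbf L+\mathbf E,$$
where
$$\mathbf b'=\mathbf b+(\gamma-\hat\gamma)\mathbf a,\qquad\mathbf e=(\mathbf{HD}-\hat{\mathbf H}\hat{\mathbf D})\mathbf 1/n,$$
$$\mathbf L=-\{\mathbf{ab}^\top+\mathbf{ba}^\top+(2\gamma-\hat\gamma)\mathbf{aa}^\top\}/\hat\mu_1,$$
$$\mathbf E=\mathbf{HDH}^\top-\hat{\mathbf H}\hat{\mathbf D}\hat{\mathbf H}^\top-\{\mathbf a(\mathbf{HD1})^\top+\mathbf{HD1a}^\top\}/(n\hat\mu_1).$$
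Entrywise,
$$e_i=O_L(T^{-1/2}/n),\qquad E_{ij}=O_L\big(T^{-1/2}(1_{\{i=j\}}+1/n)\big).\tag{A.4}$$
Since $\rho_2^2=1/T+1/n$, it follows that
$$\|\hat{\mathbf b}-\mathbf b\|=O_L\big(\rho_2\sqrt{n/T}\big),\qquad\|\hat{\mathbf W}-\mathbf W\|_F=O_L\big(\rho_2\,n/\sqrt T\big).\tag{A.5}$$

For $j=2,3$, Lemma A.1(ii) and (A.3) show that
$$\frac{T^{j-1}}{n^j}\operatorname{tr}\mathbf W^j-\nu(q^j)\quad\text{and}\quad\frac{T^{j-1}}{n^{j-1}}\mathbf b^\top\mathbf W^{j-2}\mathbf b-\nu\big(q^{j-1}(F-\gamma)^2\big)\tag{A.6}$$
have $L^2$ norm at most $C\rho_j$. The second bound also holds when one or both copies of $\mathbf b$ are replaced by $\mathbf a$ and the matching factors $F-\gamma$ are dropped. By (A.5) and (A.6), the right sides in Step III estimate $\nu(q^2)$ and $\nu(q\,(F-\gamma)^2)$ with $L^1$ error $O(\rho_2)$.

*The trace in Step IV.* The moment–cumulant formula and (A.2) give
$$\mathbb E\operatorname{tr}\mathbf W^4\le Cn^4(T^{-3}+T^{-2}/n)=C(\rho_2n^2/T)^2,$$
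because each of the three pairings contains a factor $\Gamma(x,y)^2$. With $\eta=\|\hat{\mathbf W}-\mathbf W\|_F$,
$$|\operatorname{tr}\hat{\mathbf W}^3-\operatorname{tr}\mathbf W^3|\le3\|\mathbf W^2\|_F\,\eta+3\|\mathbf W\|_F\,\eta^2+\eta^3.$$
By (A.5), the $L^1$ norm of this difference is at most $C\rho_2^2n^3T^{-3/2}$. Multiplying by $T^2/n^3$ gives $C\sqrt T\rho_2^2=C\rho_3$.

*The quadratic form in Step IV.* Put $\alpha=\nu(q\,(F-\gamma))$ and $\beta=\nu(q\,(F-\gamma)^2)$. Split $T^2\hat{\mathbf b}^\top\hat{\mathbf W}\hat{\mathbf b}/n^2$ into three parts.

1. By (A.4) and Hölder's inequality, the terms containing $\mathbf e$ or $\mathbf E$ contribute $O_L(\sqrt T/n)$.
2. By (A.6) and $\hat\gamma-\gamma=O_L(T^{-1/2})$, the term $T^2\mathbf b'^\top\mathbf W\mathbf b'/n^2$ is within $C\rho_3$ of $\nu(q^2(F-\gamma)^2)$ in $L^1$.
3. The variables $T\langle\mathbf a,\mathbf b'\rangle/n$ and $T\langle\mathbf b,\mathbf b'\rangle/n$ are $O_L(1)$, and lie within $C\rho_2$ of $\alpha$ and $\beta$ in $L^2$. So $T^2\mathbf b'^\top\mathbf L\mathbf b'/n^2$ is within $C\rho_2$ of $-(2\alpha\beta+\gamma\alpha^2)/\mu_1$ in $L^1$.

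*Solving the equations.* We have
$$\hat q^{\,j}+\hat\kappa\hat q^{\,j-1}(F-\hat\gamma)^2=\hat q^{\,j-1}\{(1-2\hat\kappa\hat\gamma)F+\hat\kappa\hat\gamma^2\}.$$
Each pair of equations is therefore equivalent to a triangular system for $(\hat\mu_{2j-1},\hat\mu_{2j})$. Its diagonal entries are $(1-2\hat\kappa\hat\gamma)(-\hat\kappa)^{j-1}$ and $(-\hat\kappa)^j$. Since $\hat\kappa\ge1$, its inverse is bounded on $\mathcal G$.

Hence $\hat\mu_3,\hat\mu_4,\hat\alpha,\hat\beta$ have $L^1$ error $O(\rho_2)$. The correction in Step IV cancels part 3 up to this error, so $\hat\mu_5$ and $\hat\mu_6$ have $L^1$ error $O(\rho_3)$. ∎

### A.4. Proof of Theorem 2.2(c)

Take $\mathbf t=\mathbf t^\circ$. Let $\mathbf X$ have one row $\varepsilon(x_h)^\top$ for each event. Write $\boldsymbol\Gamma=\mathbf{XX}^\top/n=\mathbf U+\boldsymbol\Xi$, where $\mathbf U$ is the diagonal part. For bounded $g$ and $\mathbf g=(g(x_h))_h$, the Poisson moment formulas and (A.2) give
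$$\mathbb E\|\boldsymbol\Xi\|_F^2\le CT^2/n=o(T),\qquad\mathbb E\|\boldsymbol\Xi\mathbf g\|^2\le C(T^2/n+T^3/n^2)=o(T).$$

Fix $z>0$, and let $\mathbf G=(\boldsymbol\Gamma+z)^{-1}$ and $\mathbf G_0=(\mathbf U+z)^{-1}$. Then $\mathbf G-\mathbf G_0=-\mathbf G\boldsymbol\Xi\mathbf G_0$, and $\mathbf G_0\mathbf g$ again lists the values of a bounded function. Put $\mathbf f=(F(x_h))_h$ and $g_j=\nu(F^j/(u+z))$. It follows that
$$T^{-1}\big(\operatorname{tr}\mathbf G,\ \mathbf 1^\top\mathbf G\mathbf 1,\ \mathbf 1^\top\mathbf{Gf},\ \mathbf f^\top\mathbf{Gf}\big)=(g_0,g_0,g_1,g_2)+o_P(1).$$

Let $\mathbf Q=\mathbf I-\mathbf{ff}^\top/\|\mathbf f\|^2$. The following are functions of the network:
$$\mathbf C=\frac Tn\Big(\mathbf A-\frac{\mathbf{A11}^\top\mathbf A}{\mathbf 1^\top\mathbf{A1}}\Big)=\frac{\mathbf X^\top\mathbf{QX}}n,\qquad\mathbf v=\hat{\boldsymbol\theta}-\frac{\mathbf 1^\top\hat{\boldsymbol\theta}}{\mathbf 1^\top\mathbf{A1}}\mathbf{A1}=\frac{\mathbf X^\top\mathbf{Q1}}T.$$
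Put $I(z)=\nu(u/(u+z))$ and $J(z)=g_1^2/g_2$. Since $\mathbf C$ is a rank-one perturbation of $\mathbf X^\top\mathbf X/n$, interlacing gives
$$T^{-1}\operatorname{tr}\{\mathbf C(\mathbf C+z)^{-1}\}=I(z)+o_P(1).$$
The identity $\mathbf Q(\mathbf Q\boldsymbol\Gamma\mathbf Q+z)^{-1}\mathbf Q=\mathbf G-\mathbf{Gff}^\top\mathbf G/(\mathbf f^\top\mathbf{Gf})$ gives
$$\frac Tn\mathbf v^\top(\mathbf C+z)^{-1}\mathbf v=I(z)-\frac{\mu_1^2}{\mu_2}+zJ(z)+o_P(1).$$
So every coordinate of $\mathcal D=(\kappa,\mu_1,\mu_2,(I(z),J(z))_{z\in\mathbb N})$ is consistently estimated along any sequence of models.

Let $\mathcal M$ be the set of pairs $(\kappa,\varpi)$ with the following properties: $1\le\kappa\le c_0^{-4}$; $\varpi$ is a measure on $[0,1/\kappa]$ of mass at most $1/c_0$; and its moments satisfy $\mu_1\ge c_0$ and $|1-2\kappa\mu_2/\mu_1|\ge c_0$. This set is compact under weak convergence. Define $\mathcal D$ on $\mathcal M$ by integrating against $\varpi$ with $q$ in place of $u$. This map is continuous.

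By (A.3) and $u\ge0$, every sequence of models has a subsequence along which $(\kappa,\nu\circ F^{-1})$ converges to a point of $\mathcal M$. Along it, $\mathcal D$ and $\mu_r$ converge to their values at that point.

We claim that on $\mathcal M$, $\mathcal D$ determines every $\mu_r$. There $I=g_1-\kappa g_2$, so
$$\kappa g_1^2-Jg_1+JI=0.$$
Which root of this quadratic equals $g_1$ is decided by the sign of $J-2\kappa g_1=J(1-2\kappa g_2/g_1)$. For large $z$, this is the sign of $1-2\kappa\mu_2/\mu_1\ne0$. So two points with the same $\mathcal D$ have the same $g_1(z)$ for all large integers $z$. Expanding $g_1$ and $I$ in powers of $1/z$ shows that they have the same integrals of $Fq^j$ and $q^{j+1}$ for all $j\ge0$. These polynomials span all polynomials without constant term, which proves the claim.

By compactness, $\mu_r$ is a continuous function of $\mathcal D$ on the image of $\mathcal M$. Choose a point of $\mathcal M$ whose $\mathcal D$ is closest to the estimated one, in a metric for the product topology, and report its $r$th moment. This bounded estimator is consistent along each of the subsequences above. It is therefore uniformly consistent. ∎

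### A.5. Proof of Theorem 2.1(a)

Let $Y_y\sim\mathrm{Poisson}(\lambda_y)$, $y\in\{0,1\}^r$, be independent, and let $\mathbf M=\sum_yY_y\,yy^\top$. On bounded functions of symmetric integer matrices, define the shifts $(z_y\phi)(\mathbf M)=\phi(\mathbf M+yy^\top)$.

The *symbol* of a polynomial $\psi$ in these shifts is obtained by replacing $z_y$ by $e^{Q(y)}$, where $Q$ is a quadratic form on $\mathbb R^r$. Say that $\psi$ has *order $j$* if its symbol is $O(\|Q\|^j)$ as $Q\to0$.

**Lemma A.2.** *Suppose that $\psi$ has order $j$, that $\lambda\ge1$, and that $\lambda_y\ge c_1\lambda$ for all $y$. Then*
$$|\mathbb E(\psi\phi)(\mathbf M)|\le C\lambda^{-j/2}\{\mathbb E\phi(\mathbf M)^2\}^{1/2},$$
*where $C$ depends only on $\psi$ and $c_1$.*

*Proof.* The matrices $yy^\top$ for which $y$ has one or two ones form a basis of the lattice of symmetric integer matrices. So $\psi$ is a Laurent polynomial in the corresponding basic shifts, and it vanishes to order $j$ where they all equal one. Choose a monomial $\zeta$ in the basic shifts such that $\zeta\psi$ is a polynomial in them.

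Let $\mathcal I$ be the ideal generated by the $z_y-1$ in the algebra of polynomials in all the shifts. Taylor expansion gives $\zeta\psi\in\mathcal I^j$, and $1-\zeta\in\mathcal I$. Hence
$$\psi=\psi(1-\zeta)^j+\zeta\psi\sum_{i=0}^{j-1}(1-\zeta)^i\in\mathcal I^j.$$
Thus $\psi$ is a finite linear combination of products $\prod_y(z_y-1)^{a_y}$ with $\sum a_y\ge j$.

Let $P$ be the joint mass function of the $Y_y$, and let $\partial^a$ denote differentiation in the $\lambda_y$. Then
$$\mathbb E\prod_y(z_y-1)^{a_y}\phi=\partial^a\,\mathbb E\phi=\mathbb E\big[\phi\;\partial^aP/P\big].$$
The ratio $\partial^aP/P$ is a product of Charlier polynomials, with second moment $\prod_ya_y!\,\lambda_y^{-a_y}$. Cauchy–Schwarz completes the proof. ∎

For nonempty $S$, let $\psi_S=2^{-r}\sum_y\chi_S(y)z_y$. Write $\widehat h(S)=2^{-r}\sum_y\chi_S(y)h(y)$. The symbol of $\psi_S$ is $\sum_j\widehat{Q^j}(S)/j!$. Since $Q^j$ has degree at most $2j$ in $y$,
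$$\psi_S\text{ has order }\lceil|S|/2\rceil.\tag{A.7}$$

Consider $\nu_\delta$ with $|\delta|\le\delta_0<1$. The events of type $g$ in period $b$ give a matrix $\mathbf M^{g,b}$ as above, with $\lambda_y=\lambda2^{-r}(1+\delta\chi_{[r]}(y))$ and $\lambda=T/(BG)$. These $BG$ matrices are independent. Apart from the added streams, whose law is fixed, the $(i,j)$ count in period $b$ is $\sum_gM^{g,b}_{h_g(i),h_g(j)}$. It therefore suffices to bound the information in these matrices.

We have $\partial_\delta\mathbb E\phi(\mathbf M)=\lambda\,\mathbb E\psi_{[r]}\phi$. For $\lambda\ge1$, apply Lemma A.2 with $\phi$ equal to the score of $\mathbf M$ on a finite set and zero elsewhere. As the set increases, we find that the Fisher information of $\mathbf M$ is at most $C\lambda^{2-k}$. For every $\lambda$ it is also at most $C\lambda$, which bounds the information in the counts $Y_y$.

The total information is thus at most $CT(1+\lambda)^{1-k}$. Integrating in $\delta$ bounds the Hellinger distance. Hence the laws of the $B$ networks satisfy
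$$\mathrm{TV}(\mathbb P_\delta,\mathbb P_{\delta'})\le C_{\delta_0}|\delta-\delta'|\sqrt T\Big(1+\frac T{Bn}\Big)^{-(k-1)/2}.\tag{A.8}$$

Take $\delta'=0$ and $\delta=c\min\{1,T^{-1/2}(1+T/(Bn))^{(k-1)/2}\}$, with $c$ so small that $\delta\le1/2$ and the distance is at most $1/2$. By (3.2) and Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), every estimator has risk at least $\delta\Delta/4$ in one of the two markets. ∎

### A.6. Proof of Theorem 2.2(b)

Here $B=1$, $\lambda=T/G$ and $k\ge4$. If $\lambda<1$, then $\rho_{k+1}\asymp T^{-1/2}$, and Theorem 2.1(a) suffices. Let $\lambda\ge1$. We use random differences between the types to cancel the leading effect of $\delta$.

*An identity.* Let $\mathcal S=\{S\subset[r]:r-2k+4\le|S|\le4\}$. For $S\in\mathcal S$, both $S$ and $S^c$ have at least three elements. By (A.7), $\psi_S$ has order $2$ and $\psi_{S^c}$ has order $k-2\ge2$. Expanding $Q^k=Q^2Q^{k-2}$ in characters gives
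$$\widehat{Q^k}([r])=\sum_{S\in\mathcal S}\widehat{Q^2}(S)\,\widehat{Q^{k-2}}(S^c),$$
since all other terms vanish by degree. Comparing the leading terms of the symbols, we see that
$$\psi^*=\psi_{[r]}-\binom k2^{-1}\sum_{S\in\mathcal S}\psi_S\psi_{S^c}\quad\text{has order }k+1.\tag{A.9}$$

*The priors.* Let $\xi=(\xi_S,\xi'_S)_{S\in\mathcal S}$ range over the cube in which every coordinate is at most $1/(8|\mathcal S|)$ in absolute value. Integrals in $\xi$ are taken against the uniform probability on this cube. Fix a smooth $w\ge0$, compactly supported in the interior, with $\int w=1$. Put
$$\varpi_\delta=1-\delta\binom k2^{-1}\sum_{S\in\mathcal S}\partial_{\xi_S}\partial_{\xi'_S}w.$$
For $0\le\delta\le\delta_0$, with $\delta_0\le1/4$ small, this is a probability density with values in $[1/2,2]$. Integration by parts shows that it has mean zero.

Draw $\xi$ from $\varpi_\delta$, independently for each type, and give that type the function
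$$f=1+\delta\chi_{[r]}+\lambda^{-1/2}\sum_{S\in\mathcal S}(\xi_S\chi_S+\xi'_S\chi_{S^c})\ge\tfrac12.$$
This has the form (3.1), so every resulting market satisfies Assumptions 1 and 2. Under the mixture, the matrices $\mathbf M^g$ are independent and identically distributed.

*The information.* Let $\mathbb E_\xi$ denote expectation for one type given $(\delta,\xi)$. Differentiation in $\xi_S$ inserts $\sqrt\lambda\,\psi_S$, and differentiation in $\xi'_S$ inserts $\sqrt\lambda\,\psi_{S^c}$. Two integrations by parts give
$$\partial_\delta\int\varpi_\delta\,\mathbb E_\xi\phi=\lambda\int w\,\mathbb E_\xi\psi^*\phi+\lambda\int(\varpi_\delta-w)\,\mathbb E_\xi\psi_{[r]}\phi.$$

Let $\|\phi\|_\delta$ be the $L^2$ norm under the mixture. Since $\varpi_\delta\ge1/2$, we have $\int(\mathbb E_\xi\phi^2)^{1/2}\le\sqrt2\|\phi\|_\delta$. By (A.9) and Lemma A.2, the first term is at most $C\lambda^{(1-k)/2}\|\phi\|_\delta$ in absolute value.

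In the second term, $\varpi_\delta-w$ is bounded and has integral zero. The $L^1$ Poincaré inequality on the cube bounds this term by $C\lambda\int\|\nabla_\xi\mathbb E_\xi\psi_{[r]}\phi\|$. Each partial derivative equals $\sqrt\lambda\,\mathbb E_\xi\psi\phi$ for some $\psi$ of order $k+2$. So this term is also at most $C\lambda^{(1-k)/2}\|\phi\|_\delta$.

As in A.5, the total Fisher information is at most $CG\lambda^{1-k}\asymp\rho_{k+1}^{-2}$. The mixtures at $0$ and at $\delta=c\min\{1,\rho_{k+1}\}$ are therefore within $1/2$ in total variation.

*The risk.* Under the prior, $\mu_r-\mu_r(\nu_\delta)$ is $\lambda^{-1/2}$ times an average of $G$ independent, bounded, centered variables. Its $L^1$ norm is at most $C(\lambda G)^{-1/2}=CT^{-1/2}$. Le Cam's bound for the two mixtures gives
$$\mathcal R_r^*(1)\ge\delta\Delta/4-CT^{-1/2}.$$
By Theorem 2.1(a), $T^{-1/2}\le C\mathcal R^*_r(1)$. Hence $\mathcal R^*_r(1)\ge c\delta$. ∎

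### A.7. Proofs of the corollaries

*Corollary 2.1.* The moments of $\pi$ are $\mu_1,\mu_2,\dots$, and its mass is bounded. If $\pi$ is estimable, so is each moment. Conversely, bounded-Lipschitz functions on $[0,1]$ are uniformly approximated by their Bernstein polynomials. So fitting a measure to a slowly growing number of consistently estimated moments estimates $\pi$.

The positive statements now follow from Theorems 2.2(c) and 2.1(b). For the latter, note that $\rho_k\to0$ for every $k$ when $T\to\infty$ and $T\le N^{1+o(1)}$.

For the negative statements, suppose that $T\ge N^{1+\epsilon}$ along a subsequence and that $B=N^{o(1)}$. Then eventually $T/(Bn)\ge T^{\epsilon'}$ for some $\epsilon'>0$. For $k$ large, the bound in Theorem 2.1(a) stays away from zero. ∎

*Corollary 2.2.* Linearizing the ratio that defines $\hat p$ gives
$$\sqrt T(\hat p-p)=\sqrt T(\nu_T-\nu)(F^2-2\gamma F)/\mu_1^2+o_P(1).$$
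The leading term is a normalized compound Poisson sum with bounded jumps. Its variance is $\sigma^2=(\mu_4-4\gamma\mu_3+4\gamma^2\mu_2)/\mu_1^4$. Since $\nu(F^2-2\gamma F)=-\mu_2$, Cauchy–Schwarz gives $\sigma^2\ge\mu_2^2/(\theta_{latent}\mu_1^4)\ge c$. The central limit theorem therefore applies, and $\hat\sigma^2-\sigma^2\to0$ in probability by Theorem 2.2(a). ∎

## References

Brennan, M., Bresler, G., Nagaraj, D., 2020. Phase transitions for detecting latent geometry in random graphs. Probab. Theory Related Fields 178, 1215–1289.

Bresler, G., Guo, C., Polyanskiy, Y., 2024. Thresholds for reconstruction of random hypergraphs from graph projections. Proc. Mach. Learn. Res. 247, 632–647.

Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z., 2016. Testing for high-dimensional geometry in random graphs. Random Structures Algorithms 49, 503–532.

Bunea, F., Giraud, C., Luo, X., Royer, M., Verzelen, N., 2020. Model assisted variable clustering: Minimax-optimal recovery and algorithms. Ann. Statist. 48, 111–137.

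Carter, J.L., Wegman, M.N., 1979. Universal classes of hash functions. J. Comput. System Sci. 18, 143–154.

Chételat, D., Wells, M.T., 2019. The middle-scale asymptotics of Wishart matrices. Ann. Statist. 47, 2639–2670.

Ding, Y., Li, Y., Liu, G., Zheng, X., 2024. Stock co-jump networks. J. Econometrics 239, 105420.

Duval, C., 2014. When is it no longer possible to estimate a compound Poisson process? Electron. J. Stat. 8, 274–301.

Duval, C., Hoffmann, M., 2011. Statistical inference across time scales. Electron. J. Stat. 5, 2004–2030.

El Karoui, N., 2009. Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. Ann. Appl. Probab. 19, 2362–2405.

Good, I.J., 1975. A new formula for cumulants. Math. Proc. Cambridge Philos. Soc. 78, 333–337.

Jin, J., Ke, Z.T., Luo, S., 2021. Optimal adaptivity of signed-polygon statistics for network testing. Ann. Statist. 49, 3408–3433.

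Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45, 2218–2247.

Morgan, A., Guo, C., 2026. Achievability of heterogeneous hypergraph recovery from its graph projection. arXiv:2603.01268.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Zheng, X., Li, Y., 2011. On the estimation of integrated covariance matrices of high dimensional diffusion processes. Ann. Statist. 39, 3121–3151.
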